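# Identifiability of Markov chains from their cycle submaxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regenerative approach to extremes describes a Harris chain $X$ through the laws $G_f$ of its cycle submaxima, the maxima of $f(X_i)$ over one regeneration cycle. We ask what these laws, taken over all measurable $f$, reveal about the chain. We answer this for positive recurrent chains with a one-step minorization and a bounded transition density with respect to an atomless measure, a single regeneration point being allowed in addition. Reading each cycle backwards changes no $G_f$. Neither does reading backwards the sojourns in a *chamber*, a set that is always entered with the same law and always left with the same law. We prove that the submaxima determine the law of the cycle up to time reversal if and only if no chamber reversal produces a third law. We also characterize all pairs of such chains with the same submaxima. They need not be connected by chamber reversals, even in the limit. Under a similar density assumption, parallel results hold for the sample maxima of a stationary chain. There, samples of sizes two and three already determine the entropy production rate, and they determine the Cauchy AR(1) and ARCH(1) models up to time reversal.

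**Keywords and phrases:** regenerative Markov chain, Nummelin splitting, cycle submaximum, identifiability, time reversal, principal minors.

**AMS Mathematics Subject Classification:** 60G70, 60J05, 60G55, 62M05.

## 1 Introduction

In [2, 3], Bertail, Clémençon and Tressou developed a statistical theory of extremes for a Harris chain $X$, starting from the work of Rootzén [15]. The trajectory is cut into regeneration cycles, and the maximum of $f(X_i)$ is recorded on each of them. The tail index and the law of the sample maximum are then estimated from these submaxima, whose common law is denoted by $G_f$. The observable $f$ is arbitrary, so the method attaches to the chain a whole family $(G_f)$. The aim of this paper is to find out how much of the dynamics this family retains. A maximum ignores the order of the observations, so the direction of time is lost. Is anything else?

Related inverse problems have been studied in several fields. For dual pairs of continuous-time processes, under polarity hypotheses, Fitzsimmons [6] showed that capacities determine the symmetrized potential kernel up to a time change. Rabbat, Figueiredo and Nowak [14] fit finite chains to unordered paths. The closest work is Pemmasani's study [13] of what the occupation-time law of a finite continuous-time chain determines. Time reversal, principal minors and "memoryless blocks", which we regard as a finite counterpart of our chambers, all appear there, and that circle of ideas is not ours. Matrices with equal principal minors were studied in [9, 11, 1] and completely described by Chatterjee, Ghosh, Gurjar and Raj [4], whose theorem we use. For nowhere-vanishing kernels on arbitrary sets, under a nondegeneracy condition, see [16].

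Here the state space is general, and only the set of visited points is available. We assume a one-step minorization and, essentially, a bounded transition density with respect to an atomless measure. No continuity, positivity or genericity is required. Theorem 4 characterizes the pairs of chains with the same submaxima. Theorem 5 shows that time reversal is the only ambiguity, unless the reversal of a single chamber already provides another. This is not a formal extension of the finite theory, since equivalent chains need not be limits of successive chamber reversals of one another (§5.1). The proofs rest on two new steps. The first recovers sums over closed loops, which the chain never traverses, from sums over open paths. The second extracts a measurable chamber from the combinatorics of a random sample of states. All our results concern exact laws, and rates of estimation are not addressed.

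The paper is organized in the following way. Section 2 fixes the framework and introduces chambers. Section 3 relates submaxima to sums over paths and loops. The main results are stated in Section 4, for cycle submaxima and then for sample maxima. Section 5 applies them to queues and autoregressive models. Proofs are collected in Section 6.

## 2 On regeneration cycles and their reversals

Throughout, $E$ is a standard Borel space and $X$ is a positive Harris recurrent chain with kernel $\Pi$ and invariant law $\mu$. We write $g^T(x,y)=g(y,x)$. Identities between densities hold almost everywhere, and primes refer to a second chain.

### 2.1 Cycles as killed chains

Suppose that
$$\Pi(x,dy)\ge s(x)\Phi(dy),\tag{1}$$
where $\Phi$ is a probability measure, $0\le s\le1$ and $\mu(s)>0$. An atom $A$ corresponds to $s=\mathbb I_A$, and the Nummelin splitting [12] on a small set $S$ to $s=\delta\mathbb I_S$. A cycle $(X_1,\dots,X_\tau)$ is the path of a chain that starts from $\Phi$ and moves according to $K=\Pi-s\otimes\Phi$ until it is killed.

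When the atom is a single point, as for queues, every cycle ends at that point. We then delete it from the cycle and from $E$, so that the cycle may be empty.

To cover both cases, call *cycle model* a pair $(\Phi,K)$, made of a sub-probability measure and a sub-Markov kernel, whose occupation measure $m=\sum_{n\ge0}\Phi K^n$ is finite and nonzero. In the cases above, $m$ is proportional to $\mu$ on $E$. Set
$$G_f(u)=\mathbb P\Big(\max_{1\le i\le\tau}f(X_i)\le u\Big),\qquad \max\emptyset=-\infty .$$
Two cycle models are *equivalent* if $G_f=G'_f$ for every measurable $f:E\to\mathbb R$.

Let $R=\sum_{n\ge1}K^n$ and $t=1+R1$. The function $t$ is finite $m$-a.e., since $\Phi K^nt\le m(E)$ for all $n$. Call a function on $E^2$ *locally bounded* if it is bounded on each $E_j^2$, for some measurable sets $E_j$ increasing to a set of full measure.

**Assumption A.** The measure $m$ is atomless, and $R(x,dy)=g(x,y)m(dy)$ for $m$-a.e. $x$, with $g$ locally bounded.

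We call $g$ the *Green density*. Assumption **A** holds whenever the transition density is bounded. Indeed, suppose that $\Phi\ll\lambda$ and $K(x,\cdot)\le b\lambda$ for all $x$, where $b$ is a constant and $\lambda$ is $\sigma$-finite and atomless. Then $m=\rho\lambda$ for some density $\rho$, and $R(x,\cdot)\le b\,t(x)\lambda$. As $mK^n\le m$, the measure $R(x,\cdot)$ does not charge $\{\rho=0\}$ for $m$-a.e. $x$. Hence $g(x,y)\le b\,t(x)/\rho(y)$, and one may take $E_j=\{t\le j,\ \rho\ge1/j\}$.

Under **A**, add a point $\partial$ to $E$, put $\bar m=m+\delta_\partial$, and define $k$ by
$$K(x,dy)=k(x,y)m(dy),\qquad \Phi(dy)=k(\partial,y)m(dy),$$
$$k(x,\partial)=1-K(x,E),\qquad k(\partial,\partial)=1-\Phi(E).$$
Since $m=\Phi+mK$, the kernel $k$ is doubly stochastic with respect to $\bar m$. On $\{\tau=n\}$ the cycle has density
$$k(\partial,x_1)k(x_1,x_2)\cdots k(x_n,\partial)\tag{2}$$
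with respect to $m^{\otimes n}$. We denote the model by $k$. Its *time reversal* is $k^T$, which has Green density $g^T$.

### 2.2 Chambers

A set $C\subset E$ with $m(C)>0$ is a *chamber* if
$$k(z,x)=u(z)\,i(x),\qquad k(x,z)=o(x)\,v(z)\qquad(x\in C,\ z\notin C),$$
where $z=\partial$ is included. Thus the law of the entrance point does not depend on where the chain comes from, and the law of the destination does not depend on the point of exit. We normalize by $\int u\,d\bar m=\int v\,d\bar m=1$. Then $\int_Ci\,dm=\int_Co\,dm$ is the mean number of sojourns in $C$.

The *reversal of $C$* is the kernel $k^C$ obtained by transposing $k$ on $C^2$ and exchanging $i$ and $o$. It is again doubly stochastic. The whole space is a chamber, and $k^E=k^T$.

Write $\bar g(x,z)=(g(x,z),g(z,x))$. A set $C\subset E$ is a *module* of $g$ if, on $C\times(E\setminus C)$, $\bar g(x,z)$ is a function of $z$ alone. We let $g^C$ equal $g^T$ on $C^2$ and $g$ elsewhere.

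**Proposition 1** *Let $k$ satisfy **A**.*

*(i) The pair $(m,g)$ determines $k$.*

*(ii) A set of positive measure is a chamber if and only if it is a module of $g$.*

*(iii) If $C$ is a chamber, the cycle of $k^C$ is that of $k$ with every sojourn in $C$ read backwards. The model $k^C$ satisfies **A**, is equivalent to $k$, and has Green density $g^C$.*

## 3 Preliminary results

**Path sums.** Put $H_1=1$ and, for $n\ge2$,
$$H_n(x_1,\dots,x_n)=\sum_{\sigma\in\mathfrak S_n}\ \prod_{p=1}^{n-1}g(x_{\sigma(p)},x_{\sigma(p+1)}).$$
The next statement combines Rényi's uniqueness theorem for point processes with Kac's moment formula, see [10, 7].

**Proposition 2** *Two cycle models satisfying **A** are equivalent if and only if $m=m'$ and $H_n=H_n'$ for all $n$.*

With $a=g-g^T$, one has $H_2=g+g^T$ and
$$2H_3(x,y,z)=H_2(x,y)H_2(y,z)+H_2(y,z)H_2(z,x)+H_2(z,x)H_2(x,y)+Q_a(x,y,z),\tag{3}$$
where
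$$Q_a(x,y,z)=a(x,y)a(y,z)+a(y,z)a(z,x)+a(z,x)a(x,y).$$

**Loop sums.** For $n\ge2$, let $L_n(x_1,\dots,x_n)$ be the sum, over the $(n-1)!$ directed cyclic orders of the points, of the product of $g$ around the loop. For instance, $L_2=g\,g^T$. Under **A** a cycle never returns to a state, so these quantities have no direct expression as moments. They can be recovered all the same.

**Proposition 3** *Let $m$ be a finite atomless measure, and let $g,g'$ be real, measurable and locally bounded. If $H_p=H'_p$ for $p\le n+1$, then $L_p=L'_p$ for $2\le p\le n$.*

**Remark 1** (An inversion formula) The proof lets two arguments of a path sum merge. For continuous $g$, it shows that $g(x,y)$ and $g(y,x)$ are the two roots of
$$T^2-H_2(x,y)\,T+\tfrac12\big[H_3(x,x,y)-H_2(x,x)H_2(x,y)\big].$$
Boundedness cannot simply be removed from Proposition 3, because the kernel $1/(x-y)$ has $H_2=H_3=0$ and $L_2\neq0$. That kernel is not a Green density. We do not know whether boundedness can be removed from the theorems below.

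## 4 Identifiability from extreme values

### 4.1 Chains with the same cycle submaxima

Call a pair $\{x,y\}$ *asymmetric* if $a(x,y)\ne0$. Its *hull* is $C(x,y)=\{x,y\}\cup\bigcup_nC_n$, where
$$C_0=\{z:\bar g(x,z)\ne\bar g(y,z)\},\qquad C_{n+1}=C_n\cup\big\{z:\ m\{w\in C_n:\bar g(w,z)\ne\bar g(x,z)\}>0\big\}.$$
By Fubini's theorem, membership of $z$ in $C(x,y)$ is jointly measurable in $(x,y,z)$. By construction the hull is a module, so it is either null or a chamber. It plays the role of the smallest chamber containing $x$ and $y$. Two pairs are *linked* if each lies in the hull of the other.

Let $\xi_1,\xi_2,\dots$ be independent with law $m/m(E)$.

**Theorem 4** *Two cycle models satisfying **A** are equivalent if and only if $m=m'$ and there is a symmetric measurable function $\varepsilon:E^2\to\{-1,1\}$ with the following properties.*

**C1.** *$g'=g$ where $\varepsilon=1$, and $g'=g^T$ where $\varepsilon=-1$.*

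**C2.** *Almost surely, $\varepsilon$ takes the same value on any two linked asymmetric pairs drawn from $\{\xi_1,\dots,\xi_4\}$.*

**C3.** *$Q_{\varepsilon a}=Q_a$.*

Thus the submaxima give the two numbers $g(x,y)$ and $g(y,x)$, without saying which is which. By **C2**, this choice of direction has to be made hull by hull. Given **C1** and **C2**, the only role of **C3** is to ensure that sets arranged in a linear order are rearranged in a linear order, as §6.4 shows.

**Remark 2** (The competing chain) Suppose that $k$ satisfies **A**, and that an equivalent cycle model almost surely never visits a state twice. The argument of §6.2 gives $m'=m$ and $R'(x,dy)\le H_2(x,y)m(dy)$. So the second model satisfies **A** automatically.

**Remark 3** (Discrete state spaces) The theorem fails when $m$ has atoms. On $E=\{1,2\}$, compare the model $\Phi=(1/2,1/2)$, $K(1,2)=K(2,1)=1/2$, with the model $\Phi'=(3/4,1/4)$, $K'(1,2)=2/3$, all other entries being zero. In both, the visited set is $\{1\}$, $\{2\}$ or $\{1,2\}$ with probabilities $1/4,1/4,1/2$. Yet the mean cycle lengths are $2$ and $3/2$. On the other hand, a countable chain observed through its *numbers* of visits is covered by our results: attach an independent uniform mark to each visit.

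### 4.2 When time reversal is the only ambiguity

**Theorem 5** *For a cycle model $k$ satisfying **A**, the following assertions are equivalent.*

*(i) The only models satisfying **A** and equivalent to $k$ are $k$ and $k^T$.*

*(ii) Every chamber $C$ satisfies $k^C=k$ or $k^C=k^T$.*

*Moreover, if $k=k^T$, then $k$ is the only model satisfying **A** and equivalent to $k$.*

This leads to a criterion that can be checked on the transition density and does not involve the splitting. Let $\Pi^*$ be the time reversal of $\Pi$ with respect to $\mu$.

**Corollary 6** *Let $X$ and $X'$ be positive Harris chains with bounded transition densities $\pi,\pi'$ with respect to a $\sigma$-finite atomless measure. Let each be split according to a condition of type (1), and suppose that $G_f=G'_f$ for all $f$. Assume that there is no set $C$, with $0<\mu(C)<1$, such that $\pi(x,y)$ is of product form $\mu^{\otimes2}$-a.e. on $C\times C^c$ and on $C^c\times C$.*

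*(i) Then $\mu'=\mu$, and $\Pi'=\Pi$ or $\Pi'=\Pi^*$.*

*(ii) If both chains are split with the same parameters $(S,\delta,\Phi)$, and $\Phi\ne\mu(\cdot\mid S)$, then $\Pi'=\Pi$.*

Assertion (ii) says that the Nummelin splitting, although it is an artificial device, can restore the direction of time.

### 4.3 Sample maxima

The same analysis applies to $M_n(f)=\max_{1\le i\le n}f(X_i)$, with no regeneration or recurrence assumption. Let $\mathcal S$ be the class of stationary Markov chains with an atomless marginal $\mu$ and with $\Pi(x,dy)=c(x,y)\mu(dy)$, where $c$ is locally bounded. A bounded transition density with respect to a $\sigma$-finite atomless measure is again sufficient. In this subsection, modules, hulls and $a$ refer to $(\mu,c)$ in place of $(m,g)$.

**Theorem 7** *Let $X,X'\in\mathcal S$.*

*(i) The variables $M_n(f)$ and $M'_n(f)$ have the same law for all $n$ and $f$ if and only if $\mu=\mu'$ and $c,c'$ satisfy **C1**–**C3**.*

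*(ii) These laws determine $X$ within $\mathcal S$ up to time reversal if and only if $c^C\in\{c,c^T\}$ for every module $C$ of $c$.*

*(iii) If the laws agree for $n=2,3$ and all $f$, then $\mu=\mu'$ and **C1** holds. If in addition $a(x,z)\ne a(y,z)$ for $\mu^{\otimes3}$-almost every $(x,y,z)$, then $c'=c$ or $c'=c^T$.*

**Remark 4** (Irreversibility is visible) By (iii), the maxima of two and of three consecutive observations determine whether a chain in $\mathcal S$ is reversible. They also determine its entropy production rate $\frac12\iint(c-c^T)\log(c/c^T)\,d\mu\,d\mu$. One can therefore measure how irreversible the chain is, although one cannot tell in which direction it runs.

## 5 Examples

### 5.1 Regenerative case

**A queue.** Consider the waiting times $W_{n+1}=(W_n+U_n-\Delta T_{n+1})_+$ of a queue with Poisson arrivals of rate $1$. The service time is exponential with rate $\beta$ with probability $r\in(0,1]$, and is zero otherwise. Assume $r<\beta$, and put $p=r/(1+\beta)$, $q=1-p$. The increment has density $p\beta e^{-\beta z}$ for $z>0$ and $qe^{z}$ for $z<0$.

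On $E=(0,\infty)$, the equation $m=\Phi+mK$ is solved by $m(dx)=re^{-(\beta-r)x}dx$. This gives
$$k(x,y)=\tfrac{\beta}{1+\beta}\,e^{\beta x-ry}\quad(x<y),\qquad k(x,y)=\tfrac qr\,e^{(1+\beta-r)y-x}\quad(x>y),$$
$$k(\partial,y)=\tfrac{\beta}{1+\beta}\,e^{-ry},\qquad k(x,\partial)=qe^{-x}.$$

For $r=1$, which is the M/M/1 queue studied in [2], $k$ is symmetric. By Theorem 5, its submaxima determine it outright among models satisfying **A**.

For $r<1$ the situation is quite different. Each half-line $C=(b,\infty)$ is a chamber, with $i(x)\propto e^{-rx}$ and $o(x)\propto e^{-x}$. The killing probability $k^C(x,\partial)$ is proportional to $e^{-x}$ below $b$ and to $e^{-rx}$ above $b$. We thus obtain a continuum of distinct chains whose unordered cycles have the same law. No statistic built from unordered cycles can separate them.

**Chamber reversals do not generate the equivalence.** Let a cycle consist of the points of a unit Poisson process on $E=[0,1]^2$, visited in increasing order of the first coordinate. This is a cycle model, with $m$ the Lebesgue measure and $g(x,y)=\mathbb I\{x_1<y_1\}$. Ordering by the second coordinate gives an equivalent model, with $g'(x,y)=\mathbb I\{x_2<y_2\}$.

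Let $T$ be a measure-preserving bijection of $[0,1]$. The modules of $\mathbb I\{T(x_1)<T(y_1)\}$ are the sets $\{T(x_1)\in I\}$, with $I$ an interval, and reversing one of them yields a kernel of the same form. Hence every Green density reached from $g$ by chamber reversals depends on $(x_1,y_1)$ only. So does every weak limit of such densities in $L^1$, whereas $g'$ does not.

### 5.2 General Harris case

Consider a positive Harris autoregression $X_{n+1}=b(X_n)+\sigma(X_n)\epsilon_{n+1}$ whose noise has density $h$. Suppose that $b,\sigma,h$ are real analytic, $h$ is bounded and $\inf\sigma>0$. Then $\pi$ is bounded and analytic.

If $\pi$ is of product form on a rectangle of positive measure, the analytic function $\pi(x,y)\pi(x',y')-\pi(x,y')\pi(x',y)$ vanishes on a set of positive Lebesgue measure. It then vanishes everywhere, and the $X_n$ are independent. Apart from this trivial case, Corollary 6 applies for every choice of minorization.

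This covers the Cauchy AR(1) and Gaussian ARCH(1) models of [2]. In these two models the stationary density is also positive and analytic. It is a Cauchy density in the first case, and a mixture of centred normal densities with variances bounded below in the second. So the function $a$ of §4.3 is analytic. Either $a(x,z)\ne a(y,z)$ almost everywhere, or $a(x,z)=a(z,z)=0$ identically. In both cases, Theorem 7(iii) shows that the laws of $M_2(f)$ and $M_3(f)$ determine the chain within $\mathcal S$ up to time reversal.

## 6 Technical proofs

### 6.1 Proof of Proposition 1

We use the following fact. If $T$ is a sub-Markov kernel and the measure $w=\sum_{n\ge0}\eta T^n$ is finite, then $\eta=w-wT$. In particular, $w$ and $T$ determine $\eta$.

For a.e. $x$, the measure $R(x,\cdot)=K(x,\cdot)(I+R)$ is finite. If $k'$ has the same $(m,g)$, then $K'(x,\cdot)\ll m$, so $K'(x,\cdot)(I+R)=R(x,\cdot)$ as well. Hence $K'=K$ a.e., and $\Phi'=m-mK=\Phi$. This proves (i).

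Let $C$ be a chamber. A sojourn $(x_1,\dots,x_p)$ in $C$, preceded by $z$ and followed by $z'$, contributes to (2) the factor
$$u(z)\cdot i(x_1)k(x_1,x_2)\cdots k(x_{p-1},x_p)o(x_p)\cdot v(z').$$
It follows that reading the sojourns backwards turns (2) into the same expression for $k^C$. The visited set is unchanged, so the two models are equivalent.

Call *skeleton* the cycle in which each sojourn is replaced by a single symbol. The factorization also shows that, given the skeleton, the sojourns are i.i.d. with a fixed law. The mean occupation measure of one sojourn is therefore proportional to $m|_C$. Now $g\,m^{\otimes2}$ is the mean measure of the pairs $(X_l,X_{l'})$ with $l<l'$. Pairs with exactly one point in $C$ contribute product measures with a factor $m|_C$, so $C$ is a module. Pairs from two different sojourns contribute a multiple of $m|_C\otimes m|_C$, which is symmetric. The reversal transposes the pairs inside a single sojourn and keeps the order of all others. The new Green density is thus $g^C$, which is locally bounded. This proves (iii) and half of (ii).

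Conversely, let $C$ be a module of positive measure, and put $D=E\setminus C$. For a.e. $x\in C$, the restriction of $R(x,\cdot)$ to $D$ is a fixed finite measure $\gamma$. Let $\eta_x$ be the restriction of $K(x,\cdot)$ to $D$, and let $T$ be the kernel of the successive visits to $D$. Restricting $R=K+KR$ to $D$ gives
$$\sum_{n\ge0}\eta_xT^n=(1-K(x,C))\,\gamma .$$
Hence $\eta_x=o(x)(\gamma-\gamma T)$, with $o(x)=1-K(x,C)$. The killing probability $k(x,\partial)=o(x)-\eta_x(D)$ is also a constant multiple of $o(x)$. This is the factorization of $k(x,z)$. The same argument applied to $k^T$ gives that of $k(z,x)$. ∎

### 6.2 Proof of Proposition 2

Let $N=\sum_{l\le\tau}\delta_{X_l}$. By the Markov property, its $n$-th factorial moment measure is $H_n\,m^{\otimes n}$. For $n=2$ this measure does not charge the diagonal, so $N$ is simple.

The law of $N$ determines every $G_f$. Conversely, indicator functions $f$ give the probabilities $\mathbb P(N(B)=0)$, and these determine the law of a simple finite point process on a Borel space [10, Chapter 6]. Equivalent models thus have the same $m$ and the same $H_n$.

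For the converse, suppose that $g\le b$ on $E_j^2$. Then $H_n\le n!\,b^{n-1}$ on $E_j^n$, so $N(E_j)$ has a finite exponential moment. The factorial moment measures therefore determine the joint laws of the counts in subsets of $E_j$. Letting $j\to\infty$, they determine the law of $N$. ∎

### 6.3 Proof of Proposition 3

From now on we work with the arrays $g_{il}=g(\xi_i,\xi_l)$ and $g'_{il}$, for $i\ne l$. For a finite set of indices $V$, let $H(V)$ and $L(V)$ be the path and loop sums at $(\xi_i)_{i\in V}$. Choose the same sets $E_j$ for $g$ and $g'$, and let $j(x)$ be the first index with $x\in E_j$.

Fix a nonempty finite set $Z$ and an index $i\notin Z$. Given $(\xi_z)_{z\in Z}$, the vectors
$$w_l=\big(j(\xi_l),\ (g_{lz},g_{zl},g'_{lz},g'_{zl})_{z\in Z}\big),\qquad l\notin Z,$$
are i.i.d. in a Euclidean space. Almost surely $w_i$ lies in the support of their law, so $w_l\to w_i$ along some subsequence. Along it, $j(\xi_l)=j(\xi_i)$ eventually. Hence $g_{il},g_{li},g'_{il},g'_{li}$ stay bounded.

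Split the orderings of $Z\cup\{i,l\}$ into two groups. Those in which $i$ and $l$ are adjacent contribute
$$(g_{il}+g_{li})\,H(Z\cup\{i\})+o(1).$$
In each of the others, a nonempty set $J\subset Z$ lies between $i$ and $l$. In the limit, the stretch from one to the other becomes a loop on $J\cup\{i\}$, and the rest becomes a path on $(Z\setminus J)\cup\{i\}$. Each such combination arises twice, according to which of $i$ and $l$ comes first. Therefore
$$H(Z\cup\{i,l\})-H(\{i,l\})H(Z\cup\{i\})\ \longrightarrow\ 2\sum_{\emptyset\ne J\subset Z}L(J\cup\{i\})\,H\big((Z\setminus J)\cup\{i\}\big).\tag{4}$$
The same limit formula holds for $g'$, along the same subsequence.

If $|Z|\le n-1$, the two left-hand sides are equal. The term $J=Z$ on the right is $2L(Z\cup\{i\})$, and the other terms involve only shorter loops. Induction on $|Z|$ completes the proof. ∎

### 6.4 Finite arrays

Consider a real array $g$ indexed by the ordered pairs of distinct elements of a finite or countable set $V$. A set $C\subset V$ is a module if $\bar g_{xz}$ does not depend on $x\in C$ whenever $z\notin C$. Reversing it gives the array $g^C$, of which $C$ is still a module. The trace of a module on a subset is a module of the restricted array.

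Two pairs are *linked in $V$* if every module containing one of them contains the other. With this notion, conditions **C1**–**C3** make sense on $V$, where they are required for all pairs and triples.

**Lemma 8** *Let $V$ be finite, and consider the following statements.*

*(a) The arrays $g$ and $g'$ have the same path sums and loop sums on all subsets of $V$.*

*(b) The array $g'$ is obtained from $g$ by successive reversals of modules.*

*(c) Conditions **C1**–**C3** hold on $V$.*

*Then (a) implies (b), and (b) is equivalent to (c). Moreover, (b) implies that all path sums agree.*

PROOF. Reading backwards each maximal run in a module $C$ is an involution on orderings, and it carries $g$-weights to $g^C$-weights. This proves the last assertion.

*(a) implies (b).* We use Theorem 1.1 of [4], which reads as follows. A *cut* of a square matrix is a partition of its indices into two sets, each with at least two elements, for which both off-diagonal blocks have rank one. The associated *cut-transpose* is the map
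$$\begin{pmatrix}P&pq^T\\uv^T&N\end{pmatrix}\longmapsto\begin{pmatrix}P&pu^T\\qv^T&N^T\end{pmatrix}.$$
If two irreducible matrices have equal corresponding principal minors, then finitely many cut-transposes turn the first into a matrix diagonally similar to the second or to its transpose.

Let $\hat g$ be the matrix on $\{0\}\cup V$ that extends $g$, has zero diagonal, and has $\hat g_{0x}=\hat g_{x0}=1$ for $x\in V$. It is irreducible. Decompose permutations into cycles. Each principal minor of $\hat g$ is then a fixed polynomial in the loop sums of $g$, which come from the cycles avoiding $0$, and its path sums, which come from the cycles through $0$. By (a), the theorem applies to $\hat g$ and $\hat g'$.

Conjugating a matrix by $\operatorname{diag}(D_1,D_2)$ conjugates its cut-transpose by $\operatorname{diag}(D_1,D_2^{-1})$. Rescaling the vectors $p,q,u,v$ also changes the result only by a diagonal similarity. We may therefore argue up to diagonal similarity.

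Given a cut of a bordered matrix $\hat h$, let $C$ be the side that does not contain $0$. Row $0$ and column $0$ equal $1$ on $C$, so the rank conditions say that $C$ is a module of $h$. The cut-transpose is then $\widehat{h^C}$ or its transpose. Transposition is itself the reversal of the module $V$. Finally, two diagonally similar bordered matrices are equal, since the border forces the diagonal matrix to be scalar. This proves (b).

*(b) implies (c).* Condition **C1** is clear, and **C3** follows from (3). For **C2**, it suffices to show that two pairs $e,e'$ linked for $g$ remain linked for $h=g^C$. Each successive reversal then acts on both pairs or on neither.

Suppose that a module $D$ of $h$ contains $e$ but not $e'$. If $C$ and $D$ are nested or disjoint, then $D$ is a module of $g=h^C$, a contradiction. Otherwise the sets
$$B_1=C\setminus D,\qquad B_2=C\cap D,\qquad B_3=D\setminus C$$
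are nonempty. Since $C$ and $D$ are modules of $h$, the value $\bar h_{xy}$ is one and the same for all $x\in B_p$, $y\in B_q$ with $p<q$. Also, no point outside $C\cup D$ distinguishes two points of $C\cup D$.

For $g$ the same description holds, with the blocks in the order $B_2,B_1,B_3$. Hence $B_2$, $B_3$, $B_1\cup B_2$, $B_1\cup B_3$ and $C\cup D$ are modules of $g$. It follows that $e'\subset C\cup D$, so $e'$ meets $B_1$ and lies in $B_1\cup B_2$ or in $B_1\cup B_3$. The same is then true of $e$. As $e\subset D$, the pair $e$ lies in $B_2$ or in $B_3$. So does $e'$, which is a contradiction.

*(c) implies (b).* We argue by induction on $|V|$, along the lines of Gallai's treatment of transitive orientations. The modular decomposition theorem [8, 5] states that, if $|V|\ge2$, then $V$ has a partition into $r\ge2$ modules $V_1,\dots,V_r$ such that every module is contained in a part or is a union of parts, and one of the following holds.

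1. No union of at least two and fewer than $r$ parts is a module.
2. The array is constant on the pairs joining distinct parts.
3. For some $\beta\ne\beta'$ and a suitable numbering, $\bar g_{xy}=(\beta,\beta')$ whenever $x\in V_p$, $y\in V_q$ and $p<q$.

Suppose that we reverse a module which is a union of parts, and then reverse each part inside it. This changes only the entries between parts. We first use this operation to give those entries the values prescribed by $g'$.

In case 1, all pairs joining distinct parts are linked. By **C2**, either nothing has to be done or it suffices to apply the operation to $V$. In case 2, nothing has to be done.

In case 3, all pairs joining two given parts are linked, so $g'$ defines a tournament on the parts. On points from three distinct parts, $Q$ equals $3(\beta-\beta')^2$ for a cyclic triangle and $-(\beta-\beta')^2$ for a transitive one. By **C3** the tournament has no cyclic triangle, so it is a linear order. The union of two neighbouring parts is a module, and our operation swaps them. Such swaps produce every linear order.

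It remains to treat the entries inside the parts. Conditions **C1**–**C3** pass to each $V_p$, and a module of $V_p$ is a module of $V$. The induction hypothesis concludes. ∎

### 6.5 Proof of Theorem 4

By Proposition 2, it is enough to prove the following lemma.

**Lemma 9** *Let $m$ be finite and atomless, and let $g,g'$ be measurable and locally bounded. Then $H_n=H'_n$ for all $n$ if and only if **C1**–**C3** hold.*

PROOF. Let $\langle i,l\rangle$ be the smallest module of the infinite array $(g_{il})$ that contains $i$ and $l$. We claim that, almost surely,
$$\langle i,l\rangle=\{p:\xi_p\in C(\xi_i,\xi_l)\}.\tag{5}$$

If $\xi_p\notin C(\xi_i,\xi_l)$, then $\bar g(w,\xi_p)=\bar g(\xi_i,\xi_p)$ for $w=\xi_l$ and for a.e. $w$ in the hull. So the right-hand side of (5) is almost surely a module containing $i$ and $l$.

For the other inclusion, we show by induction on $n$ that $\xi_p\in C_n$ implies $p\in\langle i,l\rangle$. This is clear for $n=0$. Let $\xi_p\in C_{n+1}\setminus C_n$, with $p\ne i,l$. The points $w\in C_n$ with $\bar g(w,\xi_p)\ne\bar g(\xi_i,\xi_p)$ form a set of positive measure, which almost surely contains some further point $\xi_q$. Then $q\in\langle i,l\rangle$, and $p$ distinguishes $q$ from $i$. Hence $p\in\langle i,l\rangle$, and (5) follows.

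By (5), two pairs of sample points are linked in the sense of §4.1 exactly when their indices are linked in $\mathbb N$. This in turn happens exactly when they are linked in some finite $V$. One direction follows by taking traces of modules. For the other, suppose that for each large $n$ some module of $\{1,\dots,n\}$ contains exactly one of the two pairs. A subsequence of these modules converges pointwise, and its limit is a module of $\mathbb N$ with the same property.

Suppose now that all path sums agree. By Proposition 3, so do all loop sums. Almost surely, Lemma 8 then gives **C1**–**C3** on every finite $V$. Put $\varepsilon=1$ where $\bar g'=\bar g$, and $\varepsilon=-1$ elsewhere. By the preceding paragraph, this function satisfies the conditions of §4.1.

Conversely, suppose that these conditions hold. By exchangeability and the preceding paragraph, they hold almost surely on every finite $V$. Lemma 8 shows that the path sums agree. ∎

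### 6.6 Proof of Theorem 5 and Corollary 6

**Lemma 10** *In the setting of Lemma 9, suppose that all path sums agree and that $g'\notin\{g,g^T\}$. Then $g$ has a module $C$ with $g^C\notin\{g,g^T\}$.*

PROOF. *Step 1. For almost every asymmetric $(x,y)$, the set $\{w\in C(x,y):a(x,w)\ne0\}$ has positive measure.*

Let $Y_x$ be the set of points $y$ such that $a(x,y)>0$ and $m\{w\in C(x,y):a(x,w)>0\}=0$. On the event $\{\xi_2,\xi_3\in Y_{\xi_1}\}$, we almost surely have $\xi_3\notin C(\xi_1,\xi_2)$ and $\xi_2\notin C(\xi_1,\xi_3)$. This gives $a_{23}=a_{13}>0$ and $a_{32}=a_{12}>0$, which contradicts antisymmetry. The event is therefore null, so $m(Y_x)=0$ for a.e. $x$. Negative values of $a$ are treated in the same way.

*Step 2. For almost every asymmetric $(x,y)$, the function $a$ does not vanish a.e. on $C(x,y)^2$.*

By Step 1 and (5), almost surely every ordered asymmetric pair $(i,l)$ admits infinitely many $p\in\langle i,l\rangle$ with $a_{ip}\ne0$. If $\{1,2\}$ is asymmetric, choose such a $p\ge3$ for $(1,2)$. Applying the same fact to $(p,1)$, we find $q\ge3$ in $\langle p,1\rangle\subset\langle1,2\rangle$ with $a_{pq}\ne0$. Conditionally on $(\xi_1,\xi_2)$, the existence of such $p$ and $q$ has probability zero if $a=0$ a.e. on $C(\xi_1,\xi_2)^2$. This proves Step 2.

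*Step 3.* Since $g'\notin\{g,g^T\}$, both values of $\varepsilon$ occur on asymmetric pairs with positive measure. So, with positive probability, $\{\xi_1,\xi_2\}$ and $\{\xi_3,\xi_4\}$ are asymmetric and carry opposite signs. By **C2**, they are then not linked. By symmetry between the two pairs, with positive probability both are asymmetric and $\{\xi_3,\xi_4\}\not\subset C(\xi_1,\xi_2)$.

Fubini's theorem and Step 2 now provide a point $(x,y)$ whose hull $C$ has two properties. The function $a$ does not vanish a.e. on $C^2$, and it does not vanish a.e. outside $C^2$. The first gives $g^C\ne g$, and the second gives $g^C\ne g^T$. ∎

In Theorem 5, (i) implies (ii) by Proposition 1(iii). If (i) fails, Propositions 1(i) and 2 provide a Green density $g'\notin\{g,g^T\}$ with the same path sums as $g$. The module given by Lemma 10 has positive measure, so it is a chamber. The Green density $g^C$ of $k^C$ differs from those of $k$ and $k^T$, so (ii) fails. If $k=k^T$, then $g$ is symmetric. Condition **C1** forces $g'=g$, and hence $k'=k$. ∎

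For Corollary 6, write $m=\rho\lambda$. Since $\Pi=K+s\otimes\Phi$,
$$\pi(x,y)=\rho(y)\,\big[k(x,y)+k(x,\partial)k(\partial,y)\big].\tag{6}$$
If $C$ were a chamber with $0<\mu(C)<1$, then (6) would be of product form on $C\times C^c$ and on $C^c\times C$. Up to null sets, the only chamber is therefore $E$. Theorem 5 gives $m'=m$ and $k'\in\{k,k^T\}$. By (6), transposing $k$ replaces $\Pi$ with $\Pi^*$, which proves (i).

In the situation of (ii), $k'=k^T$ would give $\Phi(dy)=k(y,\partial)m(dy)=\delta\,\mathbb I_S(y)\,m(dy)$. This means that $\Phi=\mu(\cdot\mid S)$, which is excluded. ∎

### 6.7 Proof of Theorem 7

The point process $\sum_{l\le n}\delta_{X_l}$ is simple. As in §6.2, knowing the laws of all the $M_n(f)$ is the same as knowing its law. That amounts to knowing the measure $H_n\,\mu^{\otimes n}$, where the path sums are now those of $c$. This measure has marginals $n!\,\mu$. Assertion (i) thus follows from Lemma 9.

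Let $C$ be a module of $c$. For $x\in C$, the integrals $\int_Cc(x,y)\mu(dy)$ and $\int_Cc(y,x)\mu(dy)$ do not depend on $x$, because $c$ is doubly stochastic. Integrating over $C$ shows that they are equal. Hence $c^C$ is doubly stochastic and defines a chain in $\mathcal S$. By the last assertion of Lemma 8, it has the same path sums as $c$. Together with Lemma 10, this proves (ii).

Under the hypothesis of (iii), we have $\mu=\mu'$, $H_2=H_2'$ and $H_3=H_3'$. Proposition 3 gives $L_2=L_2'$. The sum and the product of $c(x,y)$ and $c(y,x)$ are therefore determined, which is **C1**. Identity (3) then gives **C3**.

Suppose finally that $a(x,z)\ne a(y,z)$ almost everywhere. Then $a\ne0$ almost everywhere as well. If $\varepsilon(x,y)\ne\varepsilon(x,z)=\varepsilon(y,z)$, condition **C3** reduces to
$$a(x,y)\,\big[a(y,z)-a(x,z)\big]=0,$$
which happens only on a null set. So almost every triangle carries a single sign, and almost surely $\varepsilon(\xi_1,\xi_2)=\varepsilon(\xi_2,\xi_3)=\varepsilon(\xi_3,\xi_4)$. The first and last of these variables are independent, so $\varepsilon$ is almost everywhere constant. ∎
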